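# Averaged Acceptance Ratios with Latent Variables: Sharp Bounds, a Monotone Update and the Optimal Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MHAAR algorithm of Andrieu, Yıldırım, Doucet and Chopin averages $N$ estimates of a Metropolis–Hastings acceptance ratio without altering the target distribution. Its right spectral gap $\gamma_N$ is known to be non-decreasing in $N$ when the state has no latent component. The general case was left open. We show that monotonicity is false in general and determine what replaces it. One always has $\gamma_N\ge\gamma_1^{2-1/N}/576$, and $\gamma_N\ge(48M)^{-2}\gamma_M^{(2N-1)/(N+M-1)}$ for $M<N$. Every one of these exponents is optimal. We then give a modified update whose spectral gap and asymptotic variances do improve monotonically with $N$ in the presence of latent variables. Finally, without latent variables, we identify the Peskun-optimal way of combining ratio estimates, which is a quotient of elementary symmetric polynomials. We compute its exact worst-case efficiency, which tends to one at rate $N^{-1/2}$, whereas that of MHAAR does not improve with $N$.

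*Keywords:* Doubly intractable distributions; Exchange algorithm; Latent variables; Markov chain Monte Carlo; Peskun order; Spectral gap.

## 1 Introduction

Let $\pi$ be a probability distribution on $\Theta$ and $q$ a proposal kernel. The Metropolis–Hastings (MH) kernel $P$ draws $\vartheta\sim q(\theta,\cdot)$ and moves there with probability $1\wedge r(\theta,\vartheta)$, where
$$r(\theta,\vartheta)=\frac{\pi(d\vartheta)q(\vartheta,d\theta)}{\pi(d\theta)q(\theta,d\vartheta)}.$$
When $r$ cannot be evaluated, it can often be replaced by a random ratio computed from an auxiliary variable $u$.

**Example 1 (doubly intractable models).** Let $\pi$ be a posterior distribution whose likelihood $\ell_\theta$ has an unknown normalising constant. The exchange algorithm (Murray et al., 2006) simulates a dataset $u\sim\ell_\vartheta$ and uses the ratio $r(\theta,\vartheta)\ell_\theta(u)/\ell_\vartheta(u)$, in which the unknown constants cancel.

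In other applications, such as reversible jump algorithms and state-space models, the state is a pair $(\theta,z)$. The variable $u$ then also determines the proposed value of the latent variable $z$.

### 1.1 Averaging the acceptance ratio

Andrieu et al. (2018, 2021) showed how to average $N$ random ratios while retaining reversibility. They call the method MH with averaged acceptance ratios (MHAAR); we write $\mathring P^N$ for its kernel. When there is no latent variable, Theorem 2 of Andrieu et al. (2021) establishes two properties of the right spectral gap and the asymptotic variance.

- **(M)** $\mathrm{Gap}_R(\mathring P^N)$ is non-decreasing in $N$, and $\mathrm{var}(f,\mathring P^N)$ is non-increasing in $N$ for all $f\in L^2(\pi)$.
- **(C)** $\mathrm{Gap}_R(\mathring P^N)\le \mathrm{Gap}_R(P)$, and $\mathrm{var}(f,\mathring P^N)\ge\mathrm{var}(f,P)$ for all square integrable functions $f$ of $\theta$.

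For latent variable models they give numerical evidence of improvement, and point to the convex order methods of Andrieu and Vihola (2016) as the route to a general result. Their theorem does not quantify the improvement, or say whether the arithmetic mean is the best way to combine the ratios.

### 1.2 Related comparisons

The closest quantitative results that we know concern multiple-try Metropolis (Liu et al., 2000). Pozza and Zanella (2024) and Caprio et al. (2025) show that $N$ tries increase its spectral gap by a factor of at most $N$. Caprio et al. also compare the algorithm with its $N=\infty$ limit through weak Poincaré inequalities, with explicit bounds under moment conditions. Building on Gagnon et al. (2023), they show that for a common choice of weights the gap can tend to zero as $N\to\infty$. Wang (2022) compares the exchange algorithm, with $N=1$, to $P$. None of these results decides (M) for MHAAR.

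### 1.3 Contribution

Section 2 settles the latent variable case. Property (C) persists, but (M) fails by an arbitrarily large factor, already on four states. It is replaced by a power law whose exponent we determine for every pair of sample sizes. No moment assumption is needed.

Section 3 shows that (M) and (C) both hold with latent variables if one averages the outcomes of accept/reject tests instead of the ratios.

Section 4 returns to the setting of the original theorem. We embed MHAAR in a two-parameter monotone family, prove that the diagonal of this family is optimal among all exact rules, and compute its worst-case efficiency.

The proofs are in the appendices.

## 2 Averaged acceptance ratios with latent variables

### 2.1 Framework

We use the setting of Andrieu et al. (2021, Section 2). The target $\pi$ is now a distribution for $x=(\theta,z)\in\Theta\times\mathsf Z$, and $P$ is the MH kernel for its $\theta$-marginal. Write $s=(\theta,\vartheta,z)$ and $\xi=(s,u)$. Given a kernel $Q_s(du)$ on a space $\mathsf U$, set
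$$\mu(ds)=\pi(dx)q(\theta,d\vartheta),\qquad \mathring\pi(d\xi)=\mu(ds)Q_s(du).$$
Let $\varphi(\theta,\vartheta,z,u)=(\vartheta,\theta,z',u')$ be a measurable involution. We write $\xi'=(s',u')=\varphi(\xi)$ and $x'=(\vartheta,z')$.

As in that paper, we assume that the image of $\mathring\pi$ under $\varphi$ has a density $\mathring r$ with respect to $\mathring\pi$, with $0<\mathring r<\infty$ and $\mathring r(\xi')=1/\mathring r(\xi)$. Thus, for measurable $h\ge0$,
$$\int h(\xi')\,\mathring r(\xi)\,\mathring\pi(d\xi)=\int h\,d\mathring\pi .\tag{1}$$

**Algorithm 1 (MHAAR, kernel $\mathring P^N$).** Draw $\vartheta\sim q(\theta,\cdot)$. Then perform one of the following two moves, each with probability $1/2$.

1. Draw $u_1,\dots,u_N$ independently from $Q_s$. Select $u=u_k$ with probability proportional to $\mathring r(s,u_k)$. Move to $x'$ with probability $1\wedge N^{-1}\sum_i\mathring r(s,u_i)$.
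2. Draw $u\sim Q_s$, set $u_1=u'$, and draw $u_2,\dots,u_N$ independently from $Q_{s'}$. Move to $x'$ with probability $1\wedge N/\sum_i\mathring r(s',u_i)$.

The idealised kernel $\mathring P^\infty$ replaces the two averages by $\bar r(s)=\int\mathring r(s,u)Q_s(du)$ and $\bar r(s')$. In its first move, $u$ is drawn from $\mathring r(s,u)Q_s(du)/\bar r(s)$.

For a $\pi$-reversible kernel $\Pi$, let
$$\mathcal E_\Pi(f)=\tfrac12\int\pi(dx)\Pi(x,dy)\{f(x)-f(y)\}^2 .$$
The right spectral gap $\mathrm{Gap}_R(\Pi)$ is the infimum of $\mathcal E_\Pi(f)$ over $f$ with $\mathrm{var}_\pi(f)=1$. The asymptotic variance $\mathrm{var}(f,\Pi)$ of ergodic averages satisfies the standard variational formula
$$V(f,\Pi):=\mathrm{var}(f,\Pi)+\mathrm{var}_\pi(f)=2\sup_{g\in L^2(\pi)}\{2\,\mathrm{cov}_\pi(f,g)-\mathcal E_\Pi(g)\}.\tag{2}$$
Hence $\mathcal E_{\Pi_2}\ge c\,\mathcal E_{\Pi_1}$ with $c>0$ implies $\mathrm{Gap}_R(\Pi_2)\ge c\,\mathrm{Gap}_R(\Pi_1)$ and $V(f,\Pi_2)\le V(f,\Pi_1)/c$ (Caracciolo et al., 1990).

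We write $\Pi_1\preceq\Pi_2$ if $\Pi_1(x,\cdot)\le\Pi_2(x,\cdot)$ off $\{x\}$ for $\pi$-almost every $x$. This is the order of Peskun (1973) and Tierney (1998), and it implies $\mathcal E_{\Pi_1}\le\mathcal E_{\Pi_2}$.

### 2.2 A sharp comparison

Write $\mathcal E_N$ and $\gamma_N$ for the Dirichlet form and right spectral gap of $\mathring P^N$.

**Theorem 1.** *Let $1\le M<N\le\infty$ and*
$$p=\frac{2N-1}{N+M-1}\in(1,2],$$
*with $p=2$ when $N=\infty$.*

1. *Property (C) holds. For finite $N$, $\mathcal E_N\le (N/M)\,\mathcal E_M$.*
2. *If $\mathrm{var}_\pi(f)=1$, then $\mathcal E_N(f)\ge (48M)^{-2}\mathcal E_M(f)^p$. Consequently*
$$\gamma_N\ge\frac{\gamma_M^{\,p}}{(48M)^2},$$
*and, if $\gamma_M>0$, every $f\in L^2(\pi)$ satisfies*
$$V(f,\mathring P^N)\le(48M)^2\,\gamma_M^{1-p}\,V(f,\mathring P^M).$$
*For $M=1$, the constant $(48M)^2$ can be replaced by $576$.*
3. *The exponent $p$ is optimal in both bounds. There is a family of models with $|\Theta|=|\mathsf Z|=2$ along which $0<\gamma_M\to0$ and, for $f(\theta,z)=\theta$,*
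$$\gamma_N\le k_M\gamma_M^{\,p},\qquad V(f,\mathring P^N)\ge k_M^{-1}\gamma_M^{1-p}\,V(f,\mathring P^M).$$
*Here $k_M<\infty$ depends only on $M$. In particular, both assertions of (M) fail for every pair $M<N$.*

The proof is in Appendix A. Although averaging can do harm, part 2 shows that $\inf_N\gamma_N>0$ whenever $\gamma_1>0$. The degeneration of multiple-try Metropolis described in Section 1.2 therefore cannot occur for MHAAR.

**Remark 1.** The proof of part 2 is unchanged if $s$ contains further variables that are drawn once per iteration. One may include a particle system in $s$ and let $u$ be the index of a path through it. Then $\mathring P^\infty$ is the Rao-Blackwellised algorithm of Andrieu et al. (2021, Sections 3 and 4), provided that the optional refreshment is omitted and the intermediate and particle proposal distributions are symmetric in $(\theta,\vartheta)$. Its gap is thus at least $1/576$ times the square of the gap of the single-path algorithm.

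### 2.3 Example: averaging can close a bottleneck

**Example 2.** Let $\Theta=\{-1,1\}$, $\mathsf Z=\mathsf U=\{0,1\}$, $q(\theta,\{-\theta\})=1$ and $(z',u')=(u,z)$. For $0<\epsilon\le1/4$ and $0<t\le1/2$, set
$$\pi(\theta,0)=\frac{1-\epsilon}2,\qquad\pi(\theta,1)=\frac\epsilon2,\qquad Q_s(\{1\})=\begin{cases}1,&z=0,\\ t,&z=1.\end{cases}$$
The chain moves along the path
$$(-1,0)\ \leftrightarrow\ (1,1)\ \leftrightarrow\ (-1,1)\ \leftrightarrow\ (1,0).$$
The middle edge has ratio $1$. At each of its ends it competes with an outward move of ratio $H=(1-\epsilon)/\{\epsilon(1-t)\}$. A single outward draw among the $N$ is enough to suppress the crossing when $H$ is large. These models prove Theorem 1(3).

The example also shows why the convex order is insufficient. That order does imply that the stationary acceptance rate is non-decreasing in $N$, but it does not control which values of $z'$ are accepted.

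## 3 A monotone alternative

A *test at $s$* consists of drawing $u\sim Q_s$ and declaring success with probability $1\wedge\mathring r(s,u)$. It is the accept/reject step of $\mathring P^1$, and its success probability is
$$\alpha(s)=\int\{1\wedge\mathring r(s,u)\}\,Q_s(du).$$

**Algorithm 2 (counting update, kernel $C^N$).**

1. Draw $\vartheta\sim q(\theta,\cdot)$ and run $N$ independent tests at $s$. Let $K$ be the number of successes. If $K=0$, stay at $x$.
2. Choose $u$ uniformly among the successful draws and compute $(s',u')=\varphi(s,u)$.
3. Run $N-1$ independent tests at $s'$. Let $K'$ be the number of successes.
4. Move to $x'$ with probability $1\wedge K/(1+K')$.

An iteration needs at most $2N-1$ ratios, computed in two parallel batches.

The algorithm is a multiple-try scheme with random weights in $\{0,1\}$. Such weights appear in the recoil growth method of Consta et al. (1999), and ratios of hit counts appear in kernels for approximate Bayesian computation (Lee, 2012). What we add is the observation that they yield a Peskun ordering in $N$, with explicit bounds.

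The limiting kernel $C^\infty$ draws $u$ from $\{1\wedge\mathring r(s,u)\}Q_s(du)/\alpha(s)$ and accepts with probability $1\wedge\alpha(s)/\alpha(s')$. It is a locally balanced update in the sense of Zanella (2020).

For $0<\rho\le1$ and independent $X,Y\sim\mathrm{Bin}(N,\rho)$, define
$$g_N(\rho)=\frac{\mathbb E[X\wedge Y]}{N\rho}.$$
Lemma 4 below shows that
$$g_N(\rho)\ge\max\left\{1-\sqrt{\frac{1-\rho}{2N\rho}},\ \frac{N\rho}{1+2N\rho}\right\}.\tag{3}$$

**Theorem 2.** *In the setting of Section 2.1, each $C^N$ is $\pi$-reversible, and the following hold.*

1. *$\mathring P^1=C^1\preceq C^2\preceq\dots\preceq C^\infty$. Properties (M) and (C) hold with $C^N$ in place of $\mathring P^N$.*
2. *If $\alpha(s)\vee\alpha(s')\ge\rho>0$ for $\mathring\pi$-almost every $\xi$, then $\mathcal E_{C^N}\ge g_N(\rho)\,\mathcal E_{C^\infty}$.*
3. *If $\alpha(s)\le\bar\alpha$ for all $s$, then $\mathcal E_{C^N}\ge \dfrac{N}{1+2(N-1)\bar\alpha}\,\mathcal E_1$.*

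The proof is in Appendix B. Part 3 guarantees a linear gain from parallel computation when acceptance probabilities are small: the gap is multiplied by at least $N/3$ as long as $N\le1/\bar\alpha$.

## 4 The optimal average without latent variables

In this section $z$ is absent, so $s=(\theta,\vartheta)$ and $s'=(\vartheta,\theta)$. Call $\mathring r(s,U)$ with $U\sim Q_s$ a *forward ratio*, and $1/\mathring r(s',U)$ with $U\sim Q_{s'}$ a *reverse ratio*. In Example 1 these are the same function, evaluated at data simulated under $\vartheta$ and under $\theta$ respectively.

### 4.1 Symmetric polynomial averages

For $w\in(0,\infty)^L$, let
$$\sigma_j(w)=\binom Lj^{-1}\sum_{|I|=j}\ \prod_{i\in I}w_i$$
be the normalised elementary symmetric polynomials, with $\sigma_0=1$. They can all be computed in $O(L^2)$ operations by expanding $\prod_i(1+tw_i)$ in powers of $t$.

**Algorithm 3 (kernel $S^{n,m}$, for $n,m\ge1$).**

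1. Draw $\vartheta\sim q(\theta,\cdot)$. With probability $1/2$, interchange $n$ and $m$ for this iteration.
2. Draw $n$ forward ratios and $m-1$ reverse ratios independently, and collect them in $w$.
3. Move to $\vartheta$ with probability $1\wedge\sigma_m(w)/\sigma_{m-1}(w)$.

Pooling samples from both directions is the idea behind bridge sampling (Bennett, 1976; Meng and Wong, 1996). Symmetric polynomials arise here as they do in conditional likelihoods (Gail et al., 1981), by forgetting which observation came from which sample.

### 4.2 Optimality and worst-case efficiency

For a law $\lambda$ on $(0,\infty)$ with finite mean $\bar\lambda$, put $\lambda^*(dw)=w\lambda(dw)/\bar\lambda$. Let $\lambda^\dagger$ be the law of $1/W$ for $W\sim\lambda^*$, and set $\Lambda^\lambda_{i,j}=\lambda^{\otimes i}\otimes(\lambda^*)^{\otimes j}$.

Suppose that the forward ratio at $s$ has law $\lambda$. By Lemma 5 below, $\bar\lambda=r(\theta,\vartheta)$, the reverse ratio has law $\lambda^*$, and the forward ratio at $s'$ has law $\lambda^\dagger$.

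A *rule of size $N$* accepts $\vartheta$ with probability $A_s(w)$, a measurable function of $s$, of $N$ forward ratios and of $N-1$ reverse ratios. This covers rules that use extra randomness, and rules that inspect these ratios sequentially. The rule is *exact* if it satisfies detailed balance whatever the unknown law of the ratios:
$$\Lambda^\lambda_{N,N-1}(A_s)=\bar\lambda\,\Lambda^{\lambda^\dagger}_{N,N-1}(A_{s'})\qquad\text{for all }s\text{ and }\lambda.\tag{4}$$

For $0<\rho<1$, let $\mathcal M_\rho$ be the class of models in which a single ratio retains at least a fraction $\rho$ of the MH acceptance probability:
$$\alpha(s)\ge\rho\,\{1\wedge r(\theta,\vartheta)\}\qquad\text{for }\mu\text{-almost every }s.$$

**Theorem 3.** *Assume that there is no latent variable.*

1. *$S^{n,m}$ is $\pi$-reversible and $S^{N,1}=\mathring P^N$. If $n\le n'$ and $m\le m'$, then $S^{n,m}\preceq S^{n',m'}\preceq P$.*
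2. *$S^{N,N}$ is given by an exact rule of size $N$, and the kernel $\Pi$ of every such rule satisfies $\Pi\preceq S^{N,N}$. In particular, $C^N\preceq S^{N,N}$.*
3. *For every model in $\mathcal M_\rho$,*
$$g_N(\rho)\,\mathcal E_P\le\mathcal E_{C^N}\le\mathcal E_{S^{N,N}}\le\mathcal E_P .$$
*Taking infima over the models in $\mathcal M_\rho$ with $\mathrm{Gap}_R(P)>0$, we have, for every finite $N$,*
$$\inf\frac{\mathrm{Gap}_R(S^{N,N})}{\mathrm{Gap}_R(P)}=\inf\frac{\mathrm{Gap}_R(C^N)}{\mathrm{Gap}_R(P)}=g_N(\rho),\qquad\inf\frac{\mathrm{Gap}_R(\mathring P^N)}{\mathrm{Gap}_R(P)}=\rho .$$

The proof is in Appendix C. Theorem 2 of Andrieu et al. (2021) is the case $m=m'=1$ of part 1.

By the central limit theorem, $1-g_N(\rho)=\mathbb E|X-Y|/(2N\rho)$ has exact order $N^{-1/2}$ for fixed $\rho$. Parts 2 and 3 show that no exact rule has a better worst case.

**Remark 2 (equal simulation cost).** The kernel $S^{N,N}$ uses $2N-1$ ratios. By Theorems 1(1) and 3(1),
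$$\mathcal E_{2N-1}\le2\mathcal E_N\le2\mathcal E_{S^{N,N}}.$$
Thus MHAAR with the same number of ratios is never better by more than a factor $2$. In the other direction, take $N\ge2$ and $\rho=1/N$ in the models at the end of Appendix C. Then $\mathrm{Gap}_R(S^{N,N})/\gamma_{2N-1}$ tends to $Ng_N(1/N)\ge N/3$.

**Example 3 (Example 1, continued).** Suppose that $\int\ell_\theta\wedge\ell_\vartheta\ge\rho$ for all proposed pairs. Since $1\wedge ab\ge(1\wedge a)(1\wedge b)$, the model belongs to $\mathcal M_\rho$; related conditions are used for $N=1$ by Wang (2022). By (3), any $N\ge1/(2\rho\varepsilon^2)$ gives $\mathrm{Gap}_R(S^{N,N})\ge(1-\varepsilon)\mathrm{Gap}_R(P)$, even if the ratios have infinite variance.

## 5 Discussion

With a latent variable, the ratios in MHAAR both estimate an acceptance probability and select a destination. The second role destroys monotonicity, and Theorem 1 gives the exact exponent of the possible loss. The counting update avoids the problem because the law of the selected draw, given $K>0$, does not depend on $N$.

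Like the original theorem, our results concern right spectral gaps and asymptotic variances. We have not optimised the constants in Theorem 1, and it does not cover variants that use different intermediate distributions in the two moves. With latent variables we claim no ordering between $C^N$ and $\mathring P^N$. The optimality in Theorem 3 is among rules that use the auxiliary variables only through their ratios.

## A Proofs for Section 2

### A.1 Dirichlet forms

Let $\nu=(1\wedge\mathring r)\,\mathring\pi$. This measure is $\varphi$-invariant, by (1) and the identity $1\wedge\mathring r(\xi)=\mathring r(\xi)\{1\wedge\mathring r(\xi')\}$. For a given $f$, write $\Delta(\xi)=\{f(x)-f(x')\}^2$.

Say that a kernel has *weight* $\omega$ if, after drawing $\vartheta\sim q(\theta,\cdot)$, it moves to $x'$ through $u\in du$ with probability $\omega(\xi)\{1\wedge\mathring r(\xi)\}Q_s(du)$, and otherwise stays at $x$.

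**Lemma 1.** *If $\Pi$ has a weight satisfying $\omega\circ\varphi=\omega$, then $\Pi$ is $\pi$-reversible, $\mathcal E_\Pi(f)=\frac12\int\Delta\,\omega\,d\nu$, and (C) holds for $\Pi$.*

*Proof.* The stationary measure of accepted moves is $\omega\nu$, which is $\varphi$-invariant. This gives the first two claims.

The $(\theta,\vartheta)$-marginal of $\omega\nu$ is symmetric and bounded by $\pi(d\theta)q(\theta,d\vartheta)$. It is therefore also bounded by the transposed measure, and hence by $(1\wedge r)\,\pi(d\theta)q(\theta,d\vartheta)$. So $\mathcal E_\Pi(g)\le\mathcal E_P(g)$ for functions $g$ of $\theta$. Restricting the infimum defining the gap, and the supremum in (2), to such functions gives (C). ∎

Let $R_i=\mathring r(s,U_i)$ for independent $U_i\sim Q_s$, and $\bar R_N=N^{-1}\sum_{i\le N}R_i$. Write $\mathbb E_s$ for the corresponding expectation, and $\mathbb E_\xi$ for the expectation with $U_1$ fixed at $u$. Define
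$$a_N(\xi)=\mathbb E_\xi[1\wedge\bar R_N^{-1}],\qquad a_\infty(\xi)=1\wedge\bar r(s)^{-1},\qquad b_N=(1\vee\mathring r)\,a_N .$$

**Lemma 2.** *For $1\le N\le\infty$, the kernel $\mathring P^N$ has weight $(b_N+b_N\circ\varphi)/2$, and*
$$\mathcal E_N(f)=\frac12\int\Delta\,b_N\,d\nu=\frac12\int\Delta\,\mathring r\,a_N\,d\mathring\pi.\tag{5}$$
*Moreover, $b_1=1$, and $\mathcal E_N(f)\to\mathcal E_\infty(f)$ for every $f\in L^2(\pi)$.*

*Proof.* By exchangeability, the first move selects and accepts $u\in du$ with probability
$$Q_s(du)\,\mathring r(\xi)\,\mathbb E_\xi[\bar R_N^{-1}(1\wedge\bar R_N)]=\mathring r(\xi)a_N(\xi)\,Q_s(du).$$
The second move does so with probability $a_N(\xi')Q_s(du)$. The same final expressions hold for $N=\infty$. Now $\mathring r a_N=(1\wedge\mathring r)b_N$ and $a_N\circ\varphi=(1\wedge\mathring r)\,b_N\circ\varphi$. This identifies the weight, and (5) follows from Lemma 1 and the $\varphi$-invariance of $\Delta$ and $\nu$. The identity $b_1=1$ is immediate.

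Since $\int\bar r\,d\mu=1$, the strong law of large numbers gives $a_N\to a_\infty$ almost everywhere. Dominated convergence in (5) proves the last claim for bounded $f$. It extends to $L^2(\pi)$ because all the seminorms $\mathcal E_N^{1/2}$ are bounded by $\sqrt2\,\|\cdot\|_{L^2(\pi)}$. ∎

### A.2 The suppressed moves

The next lemma is the main step. A move is strongly suppressed only if its starting point typically sees a large average ratio. From such a point MHAAR jumps readily to states of much larger mass, and this limits the $L^2$ mass that $f$ can place there.

**Lemma 3.** *Let $2\le N<\infty$, $0<\delta\le1/4$ and $D=\{\xi:b_N(\xi)<\delta\}$. If $\int f^2d\pi=1$, then*
$$\int_Df(x)^2\,\mathring\pi(d\xi)\le\delta^{1/(N-1)}\{8\,\mathcal E_N(f)+12\delta\}.$$

*Proof. Step 1: the sections of $D$ are small.* Let $G_s$ be the distribution function of $R_1$. If $R_2,\dots,R_N\le R_1=\mathring r(\xi)$, then $\bar R_N\le\mathring r(\xi)$. Hence
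$$b_N(\xi)\ge G_s(\mathring r(\xi))^{N-1}.\tag{6}$$
Since $\mathbb P_s\{G_s(R_1)\le y\}\le y$ for $y\in[0,1]$, we obtain
$$Q_s\{u:(s,u)\in D\}\le\delta^{1/(N-1)}.\tag{7}$$

*Step 2: where a section is non-empty, the average is large.* Put $T=N^{-1}\sum_{i=2}^NR_i$. For every $y>0$,
$$1\vee(y/N+T)\le(1\vee y)\{1\vee(1/N+T)\}\le\tfrac32(1\vee y)(1\vee T).$$
Taking $y=\mathring r(\xi)$ and using $T\le\bar R_N$ gives
$$b_N(\xi)\ge\tfrac23\kappa(s),\qquad\text{where }\kappa(s)=\mathbb E_s[1\wedge\bar R_N^{-1}].$$
So $\xi\in D$ implies that $s$ belongs to $\mathsf B=\{\kappa<3\delta/2\}$.

Let $F$ be the event $\{\bar R_N>1/(3\delta)\}$. On its complement, $1\wedge\bar R_N^{-1}\ge3\delta$. Markov's inequality therefore gives $\mathbb P_s(F)\ge1/2$ for $s\in\mathsf B$.

*Step 3: $f$ has little mass on $\mathsf B$.* Let $h(\xi)=\mathbb E_\xi[\bar R_N^{-1}\mathbb I_F]$. Then $h\le3\delta$. Also $h\le a_N$, because $\bar R_N>1$ on $F$. By exchangeability,
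$$\mathbb P_s(F)=\mathbb E_s[R_1\bar R_N^{-1}\mathbb I_F]=\int\mathring r(\xi)h(\xi)\,Q_s(du).$$
Using $f(x)^2\le2\Delta+2f(x')^2$, and then (5) and (1), we find
$$\begin{aligned}\frac12\int_{\mathsf B}f(x)^2d\mu&\le\int f(x)^2\,\mathring r\,h\,d\mathring\pi\\&\le2\int\Delta\,\mathring r\,a_N\,d\mathring\pi+6\delta\int f(x')^2\,\mathring r\,d\mathring\pi=4\mathcal E_N(f)+6\delta .\end{aligned}$$
Together with (7), this proves the lemma. ∎

### A.3 Proof of Theorem 1

*Part 1.* Property (C) follows from Lemmas 1 and 2. The quantity
$$a_N(\xi)/N=\mathbb E_\xi\big[N^{-1}\wedge(R_1+\dots+R_N)^{-1}\big]$$
is non-increasing in $N$. By (5), so is $\mathcal E_N/N$. This is the analogue of Proposition 9 of Caprio et al. (2025).

*Part 2, for $M=1$ and finite $N$.* Let $f$ have mean zero and variance one, and omit it from the notation. We may assume $\mathcal E_1>0$. As in weak Poincaré comparisons (Andrieu et al., 2022), we split $\mathcal E_1=\frac12\int\Delta\,d\nu$ into two parts.

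Let $D$ be as in Lemma 3 and $D_0=D\cap\varphi(D)$. Outside $D_0$ we have $b_N+b_N\circ\varphi\ge\delta$, so this region contributes at most $2\mathcal E_N/\delta$. Since $D_0$ and $\nu$ are $\varphi$-invariant and $\nu\le\mathring\pi$,
$$\frac12\int_{D_0}\Delta\,d\nu\le\int_{D_0}\{f(x)^2+f(x')^2\}\,d\nu\le2\int_Df(x)^2\,d\mathring\pi .$$
For $\delta\le1/4$, Lemma 3 now gives
$$\mathcal E_1\le\Big(\frac2\delta+16\Big)\mathcal E_N+24\,\delta^{N/(N-1)}\le\frac6\delta\,\mathcal E_N+24\,\delta^{N/(N-1)}.$$
Choose $\delta=(\mathcal E_1/48)^{1-1/N}$. This is admissible because $\mathcal E_1\le2$ implies $\delta\le24^{-1/2}<1/4$. The last term becomes $\mathcal E_1/2$, and so
$$\mathcal E_N\ge\frac{\delta\,\mathcal E_1}{12}\ge\frac{\mathcal E_1^{2-1/N}}{576}.\tag{8}$$

*Part 2, in general.* We interpolate between the sample sizes $1$ and $N$. Let $\psi_s(v)=\mathbb E_s[e^{-v(1+R_1)}]$ and
$$I_n=\frac12\int\Delta(\xi)\,\mathring r(\xi)\int_0^\infty e^{-v\{1+\mathring r(\xi)\}}\,\psi_s(v)^{n-1}\,dv\;\mathring\pi(d\xi).$$
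The inner integral equals $n^{-1}\mathbb E_\xi[(1+\bar R_n)^{-1}]$. Since $(1+y)^{-1}\le1\wedge y^{-1}\le2(1+y)^{-1}$, (5) yields
$$nI_n\le\mathcal E_n\le2nI_n .$$
For finite $N$, put $\beta=(M-1)/(N-1)$. Hölder's inequality gives $I_M\le I_N^\beta I_1^{1-\beta}$. Combining this with (8),
$$\mathcal E_M\le2M\,\mathcal E_N^\beta\,\mathcal E_1^{1-\beta}\le2M\,(576\,\mathcal E_N)^{\beta+(1-\beta)N/(2N-1)}=2M\,(576\,\mathcal E_N)^{1/p}.$$
As $p\le2$, this gives $\mathcal E_N\ge(48M)^{-2}\mathcal E_M^p$. By Lemma 2, both this bound and (8) pass to the limit $N=\infty$.

Finally, $\mathcal E_M(f)\ge\gamma_M$ for functions of variance one. By homogeneity, $\mathcal E_N\ge(48M)^{-2}\gamma_M^{p-1}\mathcal E_M$ on all of $L^2(\pi)$. The bounds on the gap and on $V$ follow. For $M=1$, use (8) in the same way.

*Part 3.* Consider Example 2. Under $\mathring P^n$, the stationary flow across the middle edge, in either direction, is $c_n=\epsilon t\,\hat a_n/2$. Here
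$$\hat a_n=\mathbb E\Big[\frac n{n-J+JH}\Big],\quad J\sim\mathrm{Bin}(n-1,1-t),\qquad\hat a_\infty=\frac1{t+(1-t)H}.$$

In either direction along an outer edge, the ratio is the largest one available at the starting point. So $b_n\ge1$ there, by (6) for finite $n$ and by $\bar r(s)\le\mathring r(\xi)$ for $n=\infty$. The flow across each outer edge is thus at least $\epsilon(1-t)/2\ge c_n$. By the Cauchy–Schwarz inequality along the path, every $g$ satisfies
$$\mathrm{var}_\pi(g)\le\tfrac14(\max g-\min g)^2\le\frac3{4c_n}\,\mathcal E_n(g).$$

The function $g=\theta(1-2z)$ changes only across the middle edge. It has variance $1$, $\mathcal E_n(g)=4c_n$, and $\mathrm{cov}_\pi(\theta,g)=1-2\epsilon\ge1/2$. Using multiples of $g$ in (2), we obtain, for $f=\theta$,
$$\tfrac43c_n\le\gamma_n\le4c_n,\qquad\frac1{6\gamma_n}\le\frac1{8c_n}\le V(f,\mathring P^n)\le\frac2{\gamma_n}.\tag{9}$$

For finite $N$, take $\epsilon=t^{N-1}$ and let $t\to0$. The event $J=0$ gives $\hat a_M\ge t^{M-1}$. For $n=N$ we have $H\sim1/\epsilon$ and $J\to N-1$ in probability, so
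$$\hat a_N\le t^{N-1}+\frac NH\,\mathbb E[J^{-1};J\ge1]\le\{3+o(1)\}\,t^{N-1}.$$
For small $t$, (9) gives $\gamma_M\ge\frac23t^{N+M-1}$ and $\gamma_N\le8t^{2N-1}\le18\gamma_M^p$.

For $N=\infty$, take $t=1/2$ and let $\epsilon\to0$. Then $c_M\ge2^{-M-1}\epsilon$ and $c_\infty\le\epsilon^2/3$, so $\gamma_\infty\le3\cdot4^M\gamma_M^2$.

In both cases $\gamma_M\le2\epsilon t\to0$. The claim about variances follows because (9) gives $V(f,\mathring P^N)/V(f,\mathring P^M)\ge\gamma_M/(12\gamma_N)$. ∎

## B Proofs for Section 3

For $a,b\in(0,1]$, let $X_n\sim\mathrm{Bin}(n,a)$ and $Y_n\sim\mathrm{Bin}(n,b)$ be independent. Define
$$\chi_N(a,b)=\mathbb E\Big[\frac N{1+(X_{N-1}\vee Y_{N-1})}\Big].$$
This function is symmetric and non-increasing in each argument, and $\chi_1=1$.

**Lemma 4.** *The sequence $\chi_N(a,b)$ is non-decreasing in $N$, with limit $1/(a\vee b)$, and*
$$\chi_N(a,b)\ge\frac{g_N(a\vee b)}{a\vee b},\qquad\chi_N(a,b)\ge\frac N{1+(N-1)(a+b)}.\tag{10}$$
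*The function $\rho\mapsto g_N(\rho)$ is non-decreasing and satisfies (3).*

*Proof.* We use the size-bias identity
$$\mathbb E[X_Nh(X_N)]=Na\,\mathbb E[h(1+X_{N-1})].\tag{11}$$
Apply it in each variable to $X_N\wedge Y_N=X_NY_N/(X_N\vee Y_N)$, with $0/0=0$. This gives
$$ab\,\chi_N(a,b)=\mathbb E\Big[\frac{X_N}N\wedge\frac{Y_N}N\Big].\tag{12}$$

The vector $(X_{N+1},Y_{N+1})/(N+1)$ is the average of $N+1$ leave-one-out means, each distributed as $(X_N,Y_N)/N$. The minimum is concave, so (12) is non-decreasing in $N$. This is a bivariate form of the convex order argument of Andrieu et al. (2021). The limit follows from the law of large numbers.

By (12), $\chi_N(\rho,\rho)=g_N(\rho)/\rho$. Monotonicity in $a$ and $b$ then gives the first bound in (10). The second follows from $X\vee Y\le X+Y$ and Jensen's inequality.

Now let $X,Y\sim\mathrm{Bin}(N,\rho)$ be independent, and retain each success independently with probability $\tau\in(0,1]$. The resulting counts $\tilde X,\tilde Y$ are independent $\mathrm{Bin}(N,\tau\rho)$ variables, and $\mathbb E[\tilde X\wedge\tilde Y\mid X,Y]\le\tau(X\wedge Y)$. Hence $g_N(\tau\rho)\le g_N(\rho)$.

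Finally,
$$\mathbb E[X\wedge Y]=N\rho-\tfrac12\mathbb E|X-Y|\ge N\rho-\tfrac12\sqrt{2N\rho(1-\rho)}.$$
This and the second bound in (10) give (3). ∎

*Proof of Theorem 2.* In Algorithm 2, test $k$ draws $u\in du$ and succeeds with probability $\{1\wedge\mathring r(\xi)\}Q_s(du)$. Given this, $K=1+X_{N-1}$ with $a=\alpha(s)$. If test $k$ is selected, then $K'$ is an independent copy of $Y_{N-1}$ with $b=\alpha(s')$. The probability that test $k$ is selected and accepted is therefore
$$\mathbb E\Big[\frac1{1+X_{N-1}}\Big(1\wedge\frac{1+X_{N-1}}{1+Y_{N-1}}\Big)\Big]=\frac{\chi_N(a,b)}N .$$
Summing over $k$ shows that $C^N$ has the $\varphi$-invariant weight $\chi_N(\alpha(s),\alpha(s'))$. The kernel $C^\infty$ has weight $1/\{\alpha(s)\vee\alpha(s')\}$.

Lemma 1 gives reversibility and (C). The monotonicity in Lemma 4 gives the Peskun ordering, and hence (M). Parts 2 and 3 follow by inserting the two bounds in (10) into the formula for the Dirichlet form, using the monotonicity of $g_N$ for part 2. ∎

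## C Proofs for Section 4

**Lemma 5.** *Let $\lambda_s$ be the law of the forward ratio at $s$. For $\mu$-almost every $s$, $\bar\lambda_s=r(\theta,\vartheta)$ and $\lambda_{s'}=\lambda_s^\dagger$. Thus the reverse ratio has law $\lambda_s^*$.*

*Proof.* Let $\mu'$ be the image of $\mu$ under $s\mapsto s'$. For $g,k\ge0$, apply (1) to $h(\xi)=g(s')k(1/\mathring r(\xi))$. This gives
$$\int\mu(ds)\,g(s)\int wk(w)\,\lambda_s(dw)=\int\mu'(ds)\,g(s)\int k(1/w)\,\lambda_{s'}(dw).$$
Taking $k=1$ yields $\mu'(ds)=\bar\lambda_s\,\mu(ds)$, which is the first claim. Taking $k=\mathbb I_{(0,y]}$ for rational $y$ then yields the second. ∎

Fix $n,m\ge1$ and put $L=n+m-1$. Call a pair of measurable functions $A,B:(0,\infty)^L\to[0,1]$ *$(n,m)$-balanced* if
$$\Lambda^\lambda_{n,m-1}(A)=\bar\lambda\,\Lambda^\lambda_{n-1,m}(B)\qquad\text{for every }\lambda .$$
Define $\alpha_{n,m}(\lambda)=\Lambda^\lambda_{n,m-1}(1\wedge\sigma_m/\sigma_{m-1})$.

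**Lemma 6.** *The pair $(1\wedge\sigma_m/\sigma_{m-1},\ 1\wedge\sigma_{m-1}/\sigma_m)$ is $(n,m)$-balanced. Every $(n,m)$-balanced pair satisfies $\Lambda^\lambda_{n,m-1}(A)\le\alpha_{n,m}(\lambda)$ for every $\lambda$.*

*Proof.* Let $\tilde A$ and $\tilde B$ be the averages, over all permutations of the coordinates, of
$$A(w)\prod_{i>n}w_i\qquad\text{and}\qquad B(w)\prod_{i\ge n}w_i .$$
Then $\tilde A\le\sigma_{m-1}$ and $\tilde B\le\sigma_m$. By the definition of $\lambda^*$,
$$\Lambda^\lambda_{n,m-1}(A)=\bar\lambda^{1-m}\int\tilde A\,d\lambda^{\otimes L},\qquad\bar\lambda\,\Lambda^\lambda_{n-1,m}(B)=\bar\lambda^{1-m}\int\tilde B\,d\lambda^{\otimes L}.\tag{13}$$
For the pair in the statement, $\tilde A=\tilde B=\sigma_{m-1}\wedge\sigma_m$, so that pair is balanced.

For an arbitrary balanced pair we use the completeness argument of Halmos (1946). Fix $w$ and take $\lambda$ proportional to $\sum_it_i\delta_{w_i}$, with all $t_i>0$. By (13), the polynomial
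$$\sum_{i_1,\dots,i_L}t_{i_1}\cdots t_{i_L}\,(\tilde A-\tilde B)(w_{i_1},\dots,w_{i_L})$$
vanishes on $(0,\infty)^L$. Its coefficient of $t_1\cdots t_L$ is $L!\,(\tilde A-\tilde B)(w)$. Hence $\tilde A=\tilde B\le\sigma_{m-1}\wedge\sigma_m$ everywhere, and (13) gives the bound. ∎

*Proof of Theorem 3.* For a function $B$ on $(0,\infty)^L$, let $\check B(w)=B(1/w_L,\dots,1/w_1)$. The law $\lambda^\dagger$ has mean $1/\bar\lambda$, and $(\lambda^\dagger)^*$ is the law of $1/W$ for $W\sim\lambda$. Thus $\lambda^{\dagger\dagger}=\lambda$ and
$$\Lambda^{\lambda^\dagger}_{m,n-1}(B)=\Lambda^\lambda_{n-1,m}(\check B).\tag{14}$$

*Part 1.* We have $\check\sigma_j(w)=\sigma_{L-j}(w)/\prod_iw_i$. Hence $B=1\wedge\sigma_n/\sigma_{n-1}$ satisfies $\check B=1\wedge\sigma_{m-1}/\sigma_m$. Lemma 6 and (14) give
$$\alpha_{n,m}(\lambda)=\bar\lambda\,\alpha_{m,n}(\lambda^\dagger).\tag{15}$$

By Lemma 5, $S^{n,m}$ accepts $\vartheta$ with probability $\{\alpha_{n,m}(\lambda_s)+\alpha_{m,n}(\lambda_s)\}/2$. By (15), this probability satisfies detailed balance and is at most $1\wedge r(\theta,\vartheta)$.

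An $(n,m)$-balanced pair becomes $(n+1,m)$-balanced when an unused first coordinate is added. It becomes $(n,m+1)$-balanced when an unused last coordinate is added. By Lemma 6, $\alpha_{n,m}$ is therefore non-decreasing in both indices.

When $L=N$, the quotient $\sigma_1/\sigma_0$ is the arithmetic mean and $\sigma_N/\sigma_{N-1}$ is the harmonic mean. These give the two moves of Algorithm 1, so $S^{N,1}=\mathring P^N$.

*Part 2.* The rule defining $S^{N,N}$ is exact by (15). For any exact rule, (4) and (14) say that $(A_s,\check A_{s'})$ is $(N,N)$-balanced. Lemma 6 then gives $\Pi\preceq S^{N,N}$.

Without $z$, Algorithm 2 is a rule of size $N$. Put
$$a=\int(1\wedge w)\,\lambda(dw),\qquad b=\int(1\wedge w)\,\lambda^\dagger(dw)=a/\bar\lambda .$$
By (11), its acceptance probabilities under $\lambda$ and $\lambda^\dagger$ are $a\chi_N(a,b)$ and $b\chi_N(a,b)$. So it is exact.

*Part 3.* With this notation, $a/(a\vee b)=1\wedge\bar\lambda$. It follows that $C^\infty=P$, and that membership of $\mathcal M_\rho$ means $\alpha(s)\vee\alpha(s')\ge\rho$ almost everywhere. The inequalities between Dirichlet forms now follow from Theorem 2(2) and parts 1 and 2. We also have $\mathcal E_N\ge\mathcal E_1\ge\rho\,\mathcal E_P$. This proves the lower bounds on all three infima.

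For the upper bounds, let $\pi$ be uniform on $\{-1,1\}$ and $q(\theta,\{-\theta\})=1$. For $0<\eta<1$, take $u'=1/u$ and
$$Q_s=\lambda_\eta:=\rho\,\delta_1+\frac{1-\rho}{1+\eta}\,(\delta_\eta+\eta\,\delta_{1/\eta}).$$
Then $\mathring r(s,u)=u$, $\bar\lambda_\eta=1$ and $\lambda_\eta^\dagger=\lambda_\eta$, and the model belongs to $\mathcal M_\rho$. For each kernel $\Pi$ under consideration, $\mathrm{Gap}_R(\Pi)/\mathrm{Gap}_R(P)$ equals its acceptance probability.

Let $X\sim\mathrm{Bin}(N,\rho)$ and $Y\sim\mathrm{Bin}(N-1,\rho)$ count the ones among the $N$ forward and the $N-1$ reverse ratios. With probability tending to one as $\eta\to0$, all other forward ratios equal $\eta$ and all other reverse ratios equal $1/\eta$. On this event, for fixed $X$ and $Y$,
$$\eta^{N-1-Y}\binom{2N-1}{N}\,(\sigma_{N-1},\sigma_N)\longrightarrow\left(\binom{X+Y}{Y},\binom{X+Y}{Y+1}\right).$$
Hence $\sigma_N/\sigma_{N-1}\to X/(1+Y)$. By (11),
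$$\alpha_{N,N}(\lambda_\eta)\longrightarrow\mathbb E\Big[1\wedge\frac X{1+Y}\Big]=g_N(\rho).$$
This bounds the infimum for $S^{N,N}$, and therefore also the infimum for $C^N$.

Finally, by (15), the acceptance probability of $\mathring P^N$ is $\alpha_{N,1}(\lambda_\eta)$, which tends to $\mathbb E[X/N]=\rho$. ∎
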